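# Log-star bounds for the reversals of two reinforcement learners

Claude

*Autonomous unpublished manuscript*

## Abstract

The paper studies Gutjahr's model of two agents who move alternately and adapt their response probabilities by linear reinforcement, with nonnegative rewards and a fixed learning rate. A *reversal* occurs when the response reinforced for a stimulus differs from the one last reinforced for that stimulus. We construct an example with four and two actions in which, from any strictly positive initial memory, the memory diverges with positive probability and makes at least $\log^* n-O(1)$ reversals in $n$ rounds. Conversely, for all nonnegative rewards and all initial states, the expected number of reversals is at most $2^{O(\log^* n)}$, with constants depending on the action sets, the rewards and the learning rate. It follows that every ergodic steady state has fixed memory matrices, which settles a conjecture of Gutjahr. The upper bound also holds for simultaneous-move Cross learning in every finite game with nonnegative payoffs. In the alternating model, it fails as soon as a reward may depend on one additional move.

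**Key words:** Alternating moves, Cross learning, learning automata, reinforcement learning, steady-state distributions

## 1 Introduction

Linear reinforcement with a fixed learning rate goes back to Bush and Mosteller [3] and Cross [6]. Its long-run behavior in games is usually explained by trapping. If every payoff is positive, each repetition of an action makes the next repetition more likely, and eventually the players repeat themselves forever. Results of this kind are given by Börgers and Sarin [2] for two players and by Chasparis [5, Propositions 4.1 and 4.2] for any number of players. Pemantle and Skyrms [14] estimate trapping times in related models. Cauvin, Legacci and Mertikopoulos [4] show that nondegenerate noise drives regularized learning close to pure strategies.

Gutjahr [10] applied the scheme to two agents who move alternately, each move being the stimulus for the next. He distinguished steady states in which the memory matrices are fixed, called type (a), from all others, called type (b). For positive rewards, he showed that type (a) means deterministic cycling. His model admits all nonnegative rewards, and he conjectured that type (b) does not occur [10, footnote 3].

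The difficulty lies in the zero rewards, which appear in both prisoner's dilemma examples of [10, Section 2] and are the standard response to failure in reward–inaction automata [13]. An unrewarded response leaves the memory as it was. The agent therefore goes on experimenting at a fixed rate, and a successful experiment may deprive the other agent of its reward. The trapping argument gives no control over how often this can happen.

We answer this question on the scale of $\log^* n$, the number of times the logarithm must be applied to $n$ to obtain a value of at most 1. The rewards and the learning rate are fixed throughout.

*1. Learning need not end.* In an example with rewards 0 and 1, there is a positive probability of at least $\log^* n-O(1)$ reversals in the first $n$ rounds, for all $n$. In that event the memory does not converge and play never enters a limit cycle.

*2. It can continue only at tower-like intervals.* For all nonnegative rewards, the expected number of reversals is at most $2^{O(\log^* n)}$. This grows more slowly than any fixed iterate of the logarithm. The same bound holds for the expected total distance travelled by the memory. Gutjahr's conjecture needs only the bound $o(n)$.

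We know of no earlier bound of this kind, for alternating or simultaneous moves. For comparison, sojourn times near an attracting heteroclinic cycle of the replicator dynamics typically grow only geometrically [9].

Three known ideas enter the upper bound. The first is the Markov chain tree theorem [1]. The second is the volume preserved by the bimatrix replicator dynamics, an observation of Eshel and Akin (see [11]), which we apply to the stochastic process itself. The third is the comparison of a tilted process with its time reversal, familiar from thermodynamic uncertainty relations (cf. [7], [12]). The main new step is to show that, among $k$ updates, only $O(\log^3 k)$ are needed to make some row of the memory irrelevant, apart from a bounded number of restarts.

Section 2 fixes the notation, Section 3 presents the example, and Section 4 gives the upper bound and its consequences. Section 5 concludes. The longer proofs are in the Appendix.

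## 2 The Model and its Reversals

### 2.1 Formal Description

Let $\mathcal V$ be the disjoint union of the two action sets, and let $N=|\mathcal V|$. A *pair* $(u,v)$ consists of actions of different agents. The *memory* $x$ assigns to each pair the probability $x(u,v)$ that stimulus $u$ is answered by $v$. Thus $x$ combines the matrices $X_n$ and $Y_n$ of [10]. We call $x(u,\cdot)$ *row* $u$, and we call $x$ *positive* if all its entries are positive.

Three consecutive actions $(u,v,w)$ give the agent who played $v$ a nonnegative reward. Its product with the learning rate $\lambda$ is the *gain* $g(u,v,w)$. As in [10], all gains are less than 1. Fix $\delta\in(0,\frac12]$ such that every nonzero gain lies in $[\delta,1-\delta]$.

A *state* consists of the last two actions $(u,v)$ and the memory. In the next move, an action $w$ is drawn from row $v$. Then, with $g=g(u,v,w)$, row $u$ is changed by

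$$x(u,v)\leftarrow(1-g)\,x(u,v)+g,\qquad x(u,v')\leftarrow(1-g)\,x(u,v')\quad(v'\ne v).\tag{1}$$

These are the rules (3)–(8) of [10]. Two moves form a round.

### 2.2 Reversals

A move with $g>0$ is an *update* of row $u$, and it *reinforces* the pair $(u,v)$. An update is a *reversal* if the preceding update of the same row reinforced a different pair.

Let $R_n$ be the number of reversals in the first $n$ rounds. Let $L_n$ be the sum of the $\ell^1$-norms of all changes of the memory in these rounds. Between reversals, a row moves along a straight segment of length at most 2. At a reversal, the reinforced entry is at most $1-\delta$, so it increases by at least $\delta^2$. Hence

$$2\delta^2R_n\le L_n\le 2(R_n+N).\tag{2}$$

## 3 Unending Learning: A Lower Bound

**Example 3.1.** Agent 2 has the actions $p,q$, and agent 1 has the actions $p_0,p_1,q_0,q_1$. The triples in Table 1 have reward 1, and all others have reward 0.

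| rewarded agent | triples (stimulus, response, next action) |
|---|---|
| 1 | $(p,p_0,p),\ (p,p_1,p),\ (q,q_0,q),\ (q,q_1,q)$ |
| 2 | $(p_0,q,q_0),\ (p_1,q,q_1),\ (q_0,p,p_1),\ (q_1,p,p_0)$ |

*Table 1.* Rewards in Example 3.1.

Play runs mostly through a loop $p,p_b,q,q_c,p$. Agent 1 is rewarded only on the rare occasions when agent 2 repeats its action. The rewards of agent 2 follow the pattern of matching pennies, so exactly one of its two responses on the loop is reinforced. At that point of the loop, repetitions die out. The preceding row of agent 1 then stops learning and eventually discovers its alternative. This moves the conflict to the other half of the loop, where the alternative has meanwhile become far less probable.

**Proposition 3.1.** In Example 3.1, let $0<\lambda<1$ and let the initial memory be positive. There is a constant $C$ such that, with positive probability, all of the following hold:

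(i) $R_n\ge\log^* n-C$ for all $n$;

(ii) the entry $x(p,p_0)$ has limit inferior 0 and limit superior 1;

(iii) the sequence of actions is not eventually periodic.

In particular, $\mathbb E R_n=\Omega(\log^* n)$. (Proof in the Appendix.)

## 4 Unending Learning: The General Upper Bound

### 4.1 The Number of Reversals

The following is the main result.

**Proposition 4.1.** There is a constant $C$, depending only on $N$ and $\delta$, such that for all rewards as in Section 2, all initial states and all $n\ge2$,

$$\mathbb E R_n\le C^{\log^* n}\qquad\text{and}\qquad \mathbb E L_n\le C^{\log^* n}.$$

The initial memory need not be positive. (Proof in the Appendix.)

Apply Markov's inequality at the largest $n$ with $\log^* n=m$, for $m=1,2,\dots$. The Borel–Cantelli lemma then shows that almost surely $R_n\le(2C)^{\log^* n}$ for all large $n$. Thus, for all large $r$, the time of an $r$th reversal is at least a tower of exponentials of height proportional to $\log r$. On the event of Proposition 3.1, a tower of height $r+O(1)$ suffices.

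The proof counts updates instead of moves. Let $F_j(k)$ be the supremum of the expected number of reversals among the first $k$ updates. The supremum is over all initial states and all gain arrays with nonzero values in $[\delta,1-\delta]$ for which at most $j$ rows have a positive gain. We show that for large $k$,

$$F_j(k)\le C\,\bigl[\,1+F_j(\lceil C\log^3k\rceil)+F_{j-1}(k)\,\bigr].\tag{3}$$

The middle term pays for the wait until some row has reinforced the same response about $\log k$ times in succession. The last term pays for the period in which that row can be treated as deterministic.

### 4.2 Steady States

A mixture of two steady states with different fixed memories is again a steady state. The conjecture of [10] must therefore be read up to mixtures, or equivalently as a statement about ergodic steady states.

**Proposition 4.2.** For all rewards as in Section 2, the memory is almost surely constant in time under every stationary distribution of the process. Hence every steady state is a mixture of steady states of type (a), and every ergodic steady state is of type (a).

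Indeed, stationarity gives $n\,\mathbb EL_1=\mathbb EL_n\le C^{\log^* n}$ for all $n\ge2$, so $\mathbb EL_1=0$. Conditioning on the constant memory gives the mixture.

### 4.3 Other Reward Structures

The dependence of the reward on three consecutive actions cannot be extended to four.

**Example 4.1.** Let agent 1 have two actions and agent 2 only one. Agent 1 receives reward 1 if its response differs from its own preceding action, and reward 0 otherwise. This reward looks one move further back than the stimulus.

Suppose that, after the update, the last action of agent 1 has probability $1/(2-\lambda)$. If it is repeated, nothing changes. Otherwise the new action acquires the probability

$$(1-\lambda)\frac{1-\lambda}{2-\lambda}+\lambda=\frac1{2-\lambda}.$$

The memory is therefore an irreducible two-state Markov chain. This gives an ergodic steady state of type (b), with reversals at the constant rate $(1-\lambda)/(2-\lambda)$.

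The upper bound does extend to the classical model of [2] and [6]. There, each player has one row, all players draw their actions simultaneously, and each applies (1) with $g$ equal to $\lambda$ times its payoff.

**Proposition 4.3.** The bounds of Proposition 4.1 hold for simultaneous-move Cross learning in every finite game, with any number of players, whose gains lie in $\{0\}\cup[\delta,1-\delta]$. Here $N$ is the total number of actions. In particular, the mixed strategies are constant in time under every stationary distribution. (Proof in the Appendix.)

## 5 Conclusions

With zero rewards, two stimulus–response–consequence learners may change their behavior forever. They cannot do so at a steady rate, and the growth of the number of reversals is slower than every fixed iterate of the logarithm.

Several questions are left open. We have not closed the gap between $\log^* n$ and $2^{O(\log^* n)}$. Our example diverges with positive probability, and we do not know whether there are rewards that force divergence almost surely from every positive memory. Finally, the constants depend on $\lambda$, so the results do not describe the slow-learning limit of [10].

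## APPENDIX

### A.1 Proof of Proposition 3.1

Until the last paragraph of this proof, constants $C$ depend only on $\lambda$. The number $\kappa>0$ is sufficiently small in terms of $\lambda$.

Call $p,q$ *hubs*, and call $p_b$ and $q_b$ the *gates* of $p$ and $q$, respectively. The move from a gate $s$ to its own hub is its *door*, and $d(s)$ denotes its probability. A move from a hub to a gate of the other hub is a *stray move*. Doors and stray moves are never reinforced.

Label the hubs $y,z$ and their gates $y^\pm,z^\pm$ so that agent 2 is rewarded for

$$(y^-,z,z^+),\quad(y^+,z,z^-),\quad(z^+,y,y^+),\quad(z^-,y,y^-).$$

One such labelling has $z=p$, $z^+=p_0$ and $y^+=q_0$. The *next* labelling gives the roles $(y,z,y^+,y^-,z^+,z^-)$ to the present $(z,y,z^-,z^+,y^+,y^-)$. It has the same property.

Define $\omega$ by $\omega^{10}=x(y,y^+)$, and let $D=\sum_s d(s)$. A state is *ready* if its last two actions are $(z^+,z)$ and the following hold:

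- (R1) $\omega\le\kappa$, and $d(s)\le\kappa$ for every gate $s$.
- (R2) $x(z,z^+)\ge\lambda$ and $x(z,y^\pm)\le d(z^+)^2$.
- (R3) In each hub row, each stray entry is at most each non-stray entry.
- (R4) $d(z^+),d(y^+)\ge\omega$ and $d(z^-),d(y^-)\ge e^{-1/\omega}$.

Condition (R3) is preserved by every update.

**Claim.** From a ready state, the following holds with probability at least $1-C(\omega+D)$. The triple $(y,y^+,y)$ occurs within $\omega^{-12}$ moves. The state is then ready for the next labelling, with parameter $\omega'\le\exp(-\omega^{-6})$. Moreover, in the old labels, $d(y^-)\le\omega$ and $x(z,z^+)\ge1-\exp(-\omega^{-7})$.

To prove the Claim, call a move out of $y$ other than $y\to y^-$ an *experiment*. A *fault* is one of the moves $y^-\to y$, $z^-\to z$, $z\to y^\pm$, or a move $z\to z^-$ after the first experiment. Stop at the first fault or the first occurrence of $(y,y^+,y)$. Before the stop, rows $y$ and $y^+$ do not change, and row $z$ is reinforced only towards $z^+$.

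*Duration.* Each move out of $y$ begins the triple $(y,y^+,y)$ with probability at least $\omega^{11}$. It is an experiment with probability at most $3\omega^{10}$. Each move out of $z$ leads directly to $y$ or to a fault with probability at least $1/2$. So the expected number of moves is at most $C\omega^{-11}$, and the expected number of experiments is at most $3/\omega$.

Put $l=\lceil\omega^{-9}\rceil$. Except with probability $C\omega$, there are at most $\omega^{-12}$ moves and no experiment occurs among the first $l$ moves out of $y$. In that case no experiment precedes the $l$th move out of $z$.

*Row $z$.* Before the first experiment, $d(z^+)$ keeps its initial value $\alpha\ge\omega$. Each move out of $z$ then begins the triple $(z,z^+,z)$ with probability at least $\lambda\alpha$. This triple multiplies the other entries of row $z$ by $1-\lambda$. Count such an entry as zero after the first experiment or the stop. Its expectation at the $i$th move out of $z$ is then at most $(1-\lambda^2\alpha)^{i-1}$ times its initial value.

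Summing over $i$, we find that before the first experiment, the expected number of stray moves out of $z$ is at most $C\alpha\le CD$. Likewise, the expected number of moves $z\to z^-$ is at most $C/\omega$. Taking $i=l$, Markov's inequality gives $1-x(z,z^+)\le\exp(-\omega^{-7})$ from the $l$th move out of $z$ onwards, except with probability $\omega$. The probability of a subsequent fault out of $z$ within $\omega^{-12}$ moves is then at most $\omega$.

*Rows $y^-$ and $z^-$.* A visit to either gate leads with probability at least $\lambda/2$ to an update of its row. The expected door probability at its $i$th visit, counted as zero after the stop, is therefore at most $(1-\lambda^2/2)^{i-1}D$. So door faults have probability at most $CD$. Also, $d(y^-)\le\omega$ from the $l$th visit onwards, except with probability $\omega$.

Visits to $z^-$ come from $z$ or from experiments, so their expected number is at most $C/\omega$. Except with probability $C\omega$, there are at most $\omega^{-2}$ of them.

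*The final state.* Outside these exceptional events there is no fault, so the process stops with $(y,y^+,y)$. Then $\omega'^{10}=x(z,z^-)\le\exp(-\omega^{-7})$, which gives the bound on $\omega'$ and the new (R1). The new (R2) holds because $x(y,y^+)\ge\lambda$ and $x(y,z^\pm)\le\omega^{10}\le d(y^+)^2$. The new (R4) follows from

$$d(y^+)\ge\omega\ge\omega',\qquad d(z^-)\ge e^{-C\omega^{-2}}\ge\omega',\qquad d(y^-),\,d(z^+)\ge e^{-C\omega^{-12}}\ge e^{-1/\omega'}.$$

This proves the Claim.

Now apply the Claim in successive stages. The parameters $\omega$ decrease at least geometrically. The role $y^-$ passes through all four gates in four stages, so $D$ is at most four times the parameter $\omega$ of four stages earlier. The failure probabilities thus sum to at most $C\kappa<1/2$.

A ready state can be reached from every positive memory, because every finite sequence of moves has positive probability. First play the four triples of agent 2 until all doors have probability at most $\kappa$. After that, leave gates only by their doors and change hubs by stray moves, so that no gate row changes. Play $(y,y^+,y)$, $(z,z^-,z)$, $(z,z^+,z)$ and $(y,y^-,y)$, in this order and each sufficiently often. Finish with $(z,z^+,z)$. Hence all stages succeed with positive probability.

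On this event, each stage ends with a reversal. After $t$ moves, every entry is at least $(1-\lambda)^t$ times its initial value. The starting times of the stages therefore satisfy $t_{m+1}\le\exp(C't_m)$, where $C'$ also depends on the initial memory. This gives $\log^*t_m\le m+O(1)$ and proves (i). Both $p_0$ and $p_1$ take the role $z^+$ infinitely often, which proves (ii). Each gate is played infinitely often, but in the role $y^+$ it is absent for at least $l$ moves, and $l\to\infty$. This proves (iii). □

### A.2 Three lemmas

From now on, constants $C$ depend only on $N$ and $\delta$ and may change from line to line.

The expected number of reversals that occur both among the first $k$ updates and within a fixed number of moves is continuous in the initial memory. In bounding $F_j(k)$, we may therefore assume that the memory is positive. It then stays positive. Let $\Theta$ be the set of triples with positive gain, called *types*. We may assume $\Theta\ne\emptyset$, so that there are infinitely many updates.

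For $\theta=(u,v,w)$, let $e(\theta)=(u,v)$ be the reinforced pair, and call $f(\theta)=(v,w)$ the *trigger*. Let $\theta_t$ be the type of update $t$, and let $x_t$ be the memory just before it. *Stretch* $t$ consists of the moves after update $t-1$, up to and including update $t$. During this stretch, the actions follow the Markov chain with transition matrix $x_t$.

Let $P_x(\theta',\theta)$ be the probability that the chain with fixed matrix $x$, having just completed $\theta'$, next completes a type at $\theta$. Given the past, $\theta_t$ has the law $P_{x_t}(\theta_{t-1},\cdot)$.

By the Markov chain tree theorem [1], the stationary probability of $u$ under $x$ is proportional to $T_u(x)$. This is the sum, over all spanning trees directed towards $u$, of the product of their entries. Put

$$W_{(u,v)}(x)=T_u(x)\,x(u,v),\qquad m_x(\theta)=W_{e(\theta)}(x)\,x(f(\theta)).$$

Two properties will be essential:

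- Each monomial of $W_e$ contains exactly one entry from each row.
- If $e(\theta)=(u,v)$, then $m_x(\theta)/x(u,v)$ does not depend on row $u$.

With $e=e(\theta_t)$, define

$$\Phi_t=\log m_{x_t}(\theta_t),\qquad\rho_t=\log\frac{x_{t+1}(e)}{x_t(e)}\ge0,\qquad\Delta_t=x_{t+1}(e)-x_t(e)\ge0.$$

The second property gives $\log m_{x_{t+1}}(\theta_t)=\Phi_t+\rho_t$.

**Lemma A.1.** The vector $m_x$ is invariant for $P_x$. If each entry of $x$ changes by a factor in $[e^{-\eta},e^\eta]$, then each entry of $m_x$ and $P_x$ changes by a factor in $[e^{-C\eta},e^{C\eta}]$.

*Proof.* The numbers $m_x(\theta)$ are proportional to the stationary probabilities of the chain of triples, and $P_x$ describes this chain observed on $\Theta$. This gives the invariance.

The perturbation bound is clear for $m_x$. For $P_x$, use the chain on pairs with one absorbing state for each type. By [8, Chapter 6, Lemma 3.3], an absorption probability of a finite chain is a ratio of two sums of products, where each product contains one transition probability from each nonabsorbing state. The bound follows. □

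**Lemma A.2.** Let $k\ge2$ and $0\le\eta\le1$. With probability at least $1-k^{-2}$, for all $1\le s<t\le k$,

$$\Phi_t\ge\Phi_s+\rho_s+\eta\sum_{s<r<t}\Delta_r-C\bigl(\eta^2(t-s)+\log k\bigr).\tag{4}$$

*Proof.* Condition on the history up to update $s$. Renumber so that this update has index 0, and put $n=t-s$ and $x=x_1$. A sequence $\gamma=(\theta_1,\dots,\theta_n)$ determines $x_2,\dots,x_n$. Its probability is $P(\gamma)=\prod_{r=1}^nP_{x_r}(\theta_{r-1},\theta_r)$.

Define a tilted memory by
$$\tilde x(u,v)=x(u,v)\,e^{\eta x(u,v)}/Z_u(x),$$
where $Z_u$ normalizes the row. Put $\tilde P_x=P_{\tilde x}$ and $\tilde m_x=m_{\tilde x}\prod_uZ_u(x)$, and define $\tilde P(\gamma)$ by the same product with $\tilde P_{x_r}$. The reversed matrix

$$Q_x(\theta,\theta')=\tilde m_x(\theta')\,\tilde P_x(\theta',\theta)/\tilde m_x(\theta)$$

is stochastic. If $e(\theta)=(u,v)$, then $\tilde m_x(\theta)$ equals $x(u,v)e^{\eta x(u,v)}$ times a function of the other rows. So update $r$ multiplies $\tilde m(\theta_r)$ by $e^{\rho_r+\eta\Delta_r}$. Telescoping gives

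$$H(\gamma,x):=\tilde P(\gamma)\,\frac{\tilde m_{x_1}(\theta_0)}{\tilde m_{x_n}(\theta_n)}\,e^{\eta\sum_{r=1}^{n-1}\Delta_r}
=e^{-\sum_{r=1}^{n-1}\rho_r}\prod_{r=1}^nQ_{x_r}(\theta_r,\theta_{r-1}).\tag{5}$$

On a row $y$, consider the measure $dy/\prod_vy_v$. It is Lebesgue measure in the coordinates $\log(y_v/y_1)$. Let $h$ be the product of these measures over all rows. Multiplying the row measure by $y_v$ gives $\prod_{v'\ne v}dy_{v'}/y_{v'}$, which is preserved by the scaling (1). Each update is therefore an injective map with Jacobian $e^{-\rho}$ with respect to $h$.

Let $B$ be the set of memories whose logarithmic coordinates are within $1/k$ of those of $x$. Then $h(B)\ge k^{-N^2}$. Let $B'$ be the set of memories obtainable from $B$ by $n-1$ updates. An entry of such a memory lies in $[\delta^kx(e)/3,\,3x(e)]$ if it was not reinforced, and in $[\delta^k,1]$ otherwise. Both intervals have logarithmic length at most $Ck$. Hence $h(B')\le(Ck)^{N^2}$, uniformly in $x$.

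Integrate (5) over $B$ and change variables from $x_1$ to $x_n$. The factor $e^{-\sum\rho_r}$ is the Jacobian. For fixed $x_n$ and $\theta_n$, sum successively over $\theta_{n-1},\dots,\theta_1$. Each choice determines at most one preceding memory, so the products of the $Q$'s sum to at most 1. Thus

$$\int_B\sum_\gamma H(\gamma,x')\,h(dx')\le|\Theta|\,h(B').$$

For $x'\in B$, corresponding entries of $x$ and $x'$ have ratio within $e^{\pm2/k}$. This remains true after the same updates are applied to both. By Lemma A.1 and $n\le k$, it follows that $H(\gamma,x)\le CH(\gamma,x')$. Consequently

$$\mathbb E\,[H/P]=\sum_\gamma H(\gamma,x)\le k^C.$$

Lemma A.1 also gives, for each row of $P_x$,
$$\sum P_x^2/\tilde P_x=1+\sum(P_x-\tilde P_x)^2/\tilde P_x\le1+C\eta^2.$$
Hence $\mathbb E[P/\tilde P]\le e^{C\eta^2n}$. Two applications of Markov's inequality show that $H/\tilde P\le k^{C+8}e^{C\eta^2n}$, except with probability $2k^{-4}$. Since $\tilde m$ and $m$ differ by bounded factors, this is (4). A union bound over $s<t$ completes the proof. □

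**Lemma A.3.** With probability at least $1-Ck^{-2}$, the following holds for $2\le t\le k$. If update $t$ is in row $v$, then every type $\theta=(u,v,w)$ satisfies

$$m_{x_t}(\theta)\le k^3\,m_{x_t}(\theta_t).$$

*Proof.* Fix $t$, $\theta=(u,v,w)$ and a possible value $\theta'=(v,w',z)$ of $\theta_t$. We have $m_x(\theta')/T_v=x(v,w')x(w',z)$. Also,

$$\beta(x):=m_x(\theta)/T_v=b_x\,x(v,w),$$

where $b_x$ is the probability that the chain started at $v$ first returns to $v$ from $u$. Before any move out of $v$, the current stretch has probability at least $\beta(x)$ of ending no later than the following move out of $v$. So a stretch contains on average at most $2/\beta(x)$ moves out of $v$.

Suppose first that the moves $v\to w'\to z$ completing $\theta_t=\theta'$ both belong to stretch $t$. Given the history before that stretch, this has probability at most

$$2\,x_t(v,w')\,x_t(w',z)/\beta(x_t)=2\,m_{x_t}(\theta')/m_{x_t}(\theta).\tag{6}$$

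Otherwise $v\to w'$ is the final move of stretch $t-1$, and $\theta_{t-1}=(u',v,w')$ for some $u'$. Condition on the history before stretch $t-1$ and fix $u'$. This determines $x_t$, and row $v$ is the same in $x_{t-1}$ and $x_t$.

- If $u'\ne u$, reinforcing $(u',v)$ does not increase the probability of any first-return path ending in $(u,v)$. Hence $\beta(x_t)\le\beta(x_{t-1})$.
- If $u'=u$, the expected number of moves out of $v$ in stretch $t-1$ that are preceded by $u$ is at most $1/x_t(v,w)\le1/\beta(x_t)$.

In both cases, (6) bounds the conditional probability of this $u'$ and $\theta'$.

Each possibility violating the asserted inequality thus has probability at most $2k^{-3}$. Sum over $t,\theta,\theta'$ and $u'$. □

### A.3 Proof of Proposition 4.1

Let $k$ be large, and put

$$\Lambda=\log k,\qquad M=\lceil C_1\Lambda\rceil,\qquad K=\lceil C_2\Lambda^3\rceil,\qquad\eta=\sqrt{\Lambda/K}.$$

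The constants $C_1$ and then $C_2$ will be chosen large. The constants $C$ in Steps 1–4 do not depend on them.

Let $\mathcal G$ be the event that the conclusion of Lemma A.2 holds with both parameters $0$ and $\eta$, and that the conclusion of Lemma A.3 holds. Then $\mathbb P(\mathcal G)\ge1-Ck^{-2}$. In Steps 1–4 we work on $\mathcal G$, with all indices at most $k$.

**Step 1: growth of monomials.** For $s<t$, let $G=G(s,t)$ be the sum of $\rho_r$ over those $r\in[s,t)$ whose pair was not reinforced in $[s,r)$. There are at most $N^2$ such indices, and $s$ is one of them. Add the inequalities (4), with parameter 0, between consecutive such indices, ending at $t$ or at $t-1$. This gives

$$\min\{\log m_{x_t}(\theta_t),\ \log m_{x_t}(\theta_{t-1})\}\ge\Phi_s+G-C\Lambda.\tag{7}$$

If $s\le t-K$, cut also at $t-K$ and use the parameter $\eta$ to the right of this cut. Since $\eta^2K=\Lambda$ and $\Delta_r\le1$,

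$$\Phi_t\ge\Phi_s+G+\eta\sum_{t-K<r\le t}\Delta_r-C\Lambda.\tag{8}$$

A pair $e'$ not reinforced in $[s,t)$ has $x_t(e')\le x_s(e')$. If it is first reinforced at $r\in[s,t)$, then $x_s(e')e^{\rho_r}\ge x_{r+1}(e')\ge\delta$. No monomial of $W_e$ contains an entry twice, so

$$W_e(x_t)\le Ce^{G}\,W_e(x_s),\tag{9}$$

and this holds monomial by monomial.

Call a pair *neglected* in $[s,t)$ if its row has at least $M$ updates there and none of the last $M$ reinforces it. Its entry is then at most $(1-\delta)^M$. If it was not reinforced at all in $[s,t)$, its entry is at most $(1-\delta)^M$ times its value at $s$. So (9) holds with the additional factor $(1-\delta)^M$ for each monomial containing a neglected pair.

**Step 2: triggers.** We claim that if $f=f(\theta_t)$ has been reinforced before $t$, then

$$x_t(f)\ge e^{-C\Lambda}.\tag{10}$$

Let $r<t$ be its last reinforcement. If the row of $f$ has no update in $(r,t)$, then $x_t(f)\ge\delta$. Otherwise let $s$ be the first such update, so that $x_s(f)\ge\delta$. With $e=e(\theta_t)$, Lemma A.3 at time $s$ gives $\delta W_e(x_s)\le k^3e^{\Phi_s}$. By (9) and (7),

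$$W_e(x_t)\le e^{\Phi_t+C\Lambda}=W_e(x_t)\,x_t(f)\,e^{C\Lambda}.$$

This proves (10).

**Step 3: repeated labels.** The *label* of update $t$ consists of $\theta_t$ and of whether $f(\theta_t)$ has been reinforced before $t$. An update is *new* if its label has not appeared earlier. There are at most $2|\Theta|$ new updates, and update 1 is new.

Let $t$ be an update that is not new, let $s<t$ be the new update with the same label, and put $f=f(\theta_t)$. Either $f$ was never reinforced before $t$, or (10) applies at $s$. In both cases $x_t(f)\le e^{C\Lambda}x_s(f)$, with the additional factor $(1-\delta)^M$ if $f$ is neglected in $[s,t)$. Together with (9), this gives

$$\Phi_t\le\Phi_s+G+C\Lambda.\tag{11}$$

It also shows that the monomials of $m_{x_t}(\theta_t)$ containing a neglected pair sum to at most $(1-\delta)^Me^{\Phi_s+G+C\Lambda}$. By (7), for $C_1$ large, their sum is at most

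$$k^{-3}\,m_{x_t}(\theta_{t-1}).\tag{12}$$

We also take $C_1$ large enough that $(1-\delta)^M\le k^{-3}$.

**Step 4: a long run occurs soon.** Let $\tau$ be a new update. Let $\zeta$ be the first index at which some row $u$ has completed $M$ consecutive updates of that row, all after $\tau$ and all reinforcing the same pair $(u,v^*)$. We claim that $\zeta\le\tau+K$ if none of the updates in $J=(\tau,\tau+K]$ is new.

Apply (8) and (11) with $t=\tau+K$. They give $\sum_{r\in J}\Delta_r\le C\sqrt{K\Lambda}$. A reversal has $\Delta_r\ge\delta^2$, so $J$ contains at most $C\sqrt{K\Lambda}$ reversals. If $J$ contained no run of length $M$, we would have

$$K\le M\bigl(N+C\sqrt{K\Lambda}\bigr).$$

This is false for $C_2$ large.

**Step 5: deviations from the run are rare.** We no longer restrict to $\mathcal G$. For each $i$, the $i$th new update $\tau$ and the associated $\zeta$ are stopping times.

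Call the pairs and moves $(u,v)$ with $v\ne v^*$ *deviant*. A stretch after $\zeta$ is *bad* if at least one of the following holds:

- (B1) Its first move out of $u$ is deviant.
- (B2) Its final move is deviant, or its last move out of $u$ before the final move is deviant.

Other deviant moves are allowed. This matters because a stretch may be extremely long.

Let $m'_x(\theta)$ be the sum of the monomials of $m_x(\theta)$ containing a deviant pair. Let $P'_x(\theta',\theta)$ be the probability that a stretch with memory $x$, following $\theta'$, ends with $\theta$ and satisfies (B2). Then

$$m_x(\theta')\,P'_x(\theta',\theta)\le m'_x(\theta).\tag{13}$$

To see this, consider the stationary chain with matrix $x$, with probabilities scaled so that action $u$ has mass $T_u$. The left side is the mass of the event that such a stretch ends at time 0. If $f(\theta)$ is deviant, this mass is at most $m_x(\theta)=m'_x(\theta)$.

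Otherwise, let $\nu_v$ be the expected number of uses of $e=e(\theta)$ in an excursion from $u$ beginning with $(u,v)$. Decomposing at the last move out of $u$ bounds the mass by
$$x(f(\theta))\sum_{v\ne v^*}x(u,v)\,T_u\nu_v .$$
The same decomposition gives $W_e=\sum_vx(u,v)T_u\nu_v$, and $T_u\nu_v$ does not depend on row $u$. So $T_u\nu_v$ is the coefficient of $x(u,v)$ in $W_e$, and (13) follows.

Suppose that stretches $\zeta+1,\dots,t-1$ are not bad. Then none of their updates reinforces a deviant pair. Indeed, the reinforced pair is the penultimate move of its stretch or the final move of the preceding one, and the final move of stretch $\zeta$ starts at $v^*$. Hence all deviant pairs are neglected in $[s,t)$ for every $s\le\tau$, and

$$x_t(u,v^*)\ge1-k^{-3}.\tag{14}$$

By (13) and (14), the conditional probability that stretch $t$ is bad and also satisfies

$$m'_{x_t}(\theta_t)\le k^{-3}\,m_{x_t}(\theta_{t-1})\tag{15}$$

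is at most $(1+|\Theta|)k^{-3}$. On $\mathcal G$, the bound (12) implies (15) whenever $t\le k$ and there is no new update in $(\tau,t]$.

Sum over $t\le k$ and over the new updates. Outside an event of probability $Ck^{-2}$, the event $\mathcal G$ holds and, for every new $\tau$, no stretch of index at most $k$ strictly between $\zeta$ and the first new update after $\tau$ is bad.

**Step 6: removal of row $u$.** Let $\bar x$ be $x$ with row $u$ replaced by the unit vector at $v^*$. We claim that a stretch with memory $x$, following $\theta'$, satisfies

$$\mathbb P(\text{not bad, and ends with }\theta)\le P_{\bar x}(\theta',\theta)/x(u,v^*).\tag{16}$$

A *renewal* is an instant before the final move, possibly the start of the stretch, at which the last two actions are $(u,v^*)$. A stretch that is not bad and has no renewal contains no deviant move. Its probability under $x$ is thus at most its probability under $\bar x$.

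Any other stretch that is not bad splits into an initial part, a sequence of update-free loops between renewals, and a final part. Since (B1) and (B2) fail, the initial and final parts contain no deviant move. Their probabilities under $x$ are again at most those under $\bar x$.

Let $A$ be the probability under $\bar x$, starting at a renewal, of an update no later than the next move out of $u$. If $A=0$, no final part exists. Otherwise the total weight of all loop sequences under $\bar x$ is $1/A$, because the other rows are positive and the chain returns to $u$ almost surely. Under $x$, an update precedes the next renewal with probability at least $x(u,v^*)A$. The total weight of the loop sequences under $x$ is therefore at most $1/(x(u,v^*)A)$. This proves (16).

The map $x\mapsto\bar x$ commutes with every update that does not reinforce a deviant pair. Consider any sequence of at most $k$ types. By (14) and (16), the probability that it follows $\zeta$ without a bad stretch is at most $(1-k^{-3})^{-k}\le2$ times its probability in the process started with memory $\bar x_{\zeta+1}$.

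In the latter process, row $u$ never changes and has no reversals. Its rewards can be deleted without affecting play. The first $k$ updates then shrink to at most $k$ updates of a process with at most $j-1$ learning rows. Hence the expected number of reversals among the first $k$ updates after $\zeta$ that precede the first bad stretch is at most $N+2F_{j-1}(k)$. The term $N$ accounts for the first update of each row.

**Step 7: the recursion.** Outside the exceptional event of Step 5, Steps 4 and 5 show that each of the first $k$ updates belongs to one of three groups:

- the new updates;
- the $K$ updates following a new update;
- the updates after an associated $\zeta$ that precede the first bad stretch.

The strong Markov property gives

$$F_j(k)\le2N^3\bigl[1+(N+F_j(K))+(N+2F_{j-1}(k))\bigr]+k\cdot Ck^{-2}.$$

This is (3).

For $k$ above a constant $k_0$, the increasing function $K=K(k)$ satisfies $K(k)<k$ and $K(K(k))\le\log k$. After at most $2\log^*k$ iterations, the argument is at most $k_0$, and there $F_j\le k_0$. Since $F_{j-1}$ is nondecreasing,

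$$F_j(k)\le C^{\log^*k}\bigl(1+F_{j-1}(k)\bigr)\qquad(k\ge2).$$

As $F_0=0$, induction over $j\le N$ gives $F_N(k)\le C^{\log^*k}$. The first $n$ rounds contain at most $2n$ updates. Together with (2), this proves both bounds. □

### A.4 Proof of Proposition 4.3

The rows are now the players, and a pair consists of a player and one of its actions. The types are the action profiles with at least one positive gain. Put

$$m_x(\theta)=\prod_ux(u,\theta_u),\qquad P_x(\theta',\theta)=m_x(\theta)\Big/\sum_{\theta''\in\Theta}m_x(\theta'').$$

Lemma A.1 is immediate. An update may reinforce several pairs, so let $\rho_t$ and $\Delta_t$ be the sums of their previous expressions over these pairs. Identity (5) and the Jacobian $e^{-\rho_t}$ are unchanged, and so is the proof of Lemma A.2.

In Step 1, sum $\rho_r$ over the updates that reinforce some pair for the first time in $[s,t)$. The weight $m_x(\theta)$ now itself has one entry from each row, so (9) applies to it directly. Lemma A.3 and Step 2 are not needed. With the type as the label, (11), (12) and Step 4 follow as before. If several rows complete a run at $\zeta$, choose one of them.

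In Steps 5 and 6, call a stretch bad if player $u$ does not play $v^*$ in its final round. For such types $m'_x=m_x$, so (13) follows from the invariance of $m_x$. For all other types $m_x(\theta)=x(u,v^*)\,m_{\bar x}(\theta)$. This gives $P_x(\theta',\theta)\le P_{\bar x}(\theta',\theta)$, and hence (16).

Finally, an update contains at most $N$ reversals, which changes only the constants in Step 7. The statement on stationary distributions follows as in Proposition 4.2. □
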